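# LEARNING THE HIDDEN SET LOCALLY BY CHOOSING THE LIGHTEST BOX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In local group testing, every element outside a hidden $k$-subset of $[n]$ has to learn that subset from the queries in which it takes part. The paper *Learning the Hidden Set Locally* constructs a non-adaptive solution with $k^3\,\mathrm{polylog}\,n$ queries in polynomial time. We give a short proof of this theorem, with the smaller length $O(k^3\log n)$. The construction is a single greedy rule, and its analysis needs only the pigeonhole principle and the inequality $1+u\le e^u$. Two runs of the rule solve the clustered problem with $O((k+\ell)k^2\ell\log n)$ queries, matching the known existential bound. We also obtain the accompanying lower bound from one direct count. None of the proofs relies on an outside result.

Keywords: group testing, local selectors, cover-free families, greedy algorithms, lower bounds, clusters.

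## 1 INTRODUCTION

Group testing (GT), which goes back to Dorfman (1943), is the task of recovering an unknown set $K$ from tests on pools of elements. Here all pools, called queries, are fixed in advance. A query reveals an element of $K$ exactly when it contains that element and no other element of $K$.

The paper *Learning the Hidden Set Locally*, cited below as LHSL, studies two further requirements that originate in Jurdzinski et al. (2018). Under *locality*, an element sees only the answers to queries containing it. Under *avoidance*, the universe is divided into clusters, and a query is useful only if it misses $\ell$ interfering clusters. The main theorem of LHSL is a polynomial-time construction of short local selectors. It comes with a version for clusters and with two lower bounds. We reprove all four statements.

**Motivation for this work.** The known routes to the main theorem begin with an algebraic code, whose role is to ensure that two elements rarely receive the same symbol. LHSL uses polynomials over a prime field, encodes their values by products of primes, and estimates the length by the prime number theorem. The literature on cover-free families has a more economical encoding. There the code is either a Reed–Solomon code or, to reach length $O(k^3\log n)$, the derandomized linear code of Porat & Rothschild (2011).

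The algebra is unnecessary. It suffices to insert the elements one by one, steering each newcomer away from those it has already met often.

**Paper overview.** Definitions and results are in Section 2. Section 3 proves the main theorem and its lower bound, and Section 4 treats clusters. Section 5 records two consequences. Section 6 discusses earlier work and the origin of the ideas used here.

## 2 MODEL, PROBLEM, CONTRIBUTION AND PRELIMINARIES

Let $[n]=\{0,\ldots,n-1\}$, where $n\ge2$, and let $1\le k,\ell\le n$. The *length* of a sequence of queries is the number of its terms.

**Local Selectors.** A sequence of subsets of $[n]$ is an $(n,k)$-*LocS* if, whenever $K\subseteq[n]$ has size $k$, $x\in K$ and $y\in[n]\setminus K$, some query $Q$ satisfies
$$Q\cap K=\{x\}\quad\text{and}\quad y\in Q .$$

**Local Avoiding Selectors.** The *cluster* with number $\phi\in[n]$ is $[n]\times\{\phi\}$. A sequence of subsets of $[n]^2$ is an $(n,k,\ell)$-*LocAS* if, for all $K,x,y$ as above, all $\phi\in[n]$ and all $L\subseteq[n]\setminus\{\phi\}$ of size $\ell$, some query $Q$ satisfies
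$$Q\cap(K\times\{\phi\})=\{(x,\phi)\},\qquad (y,\phi)\in Q,\qquad Q\cap([n]\times L)=\emptyset .$$

**Our technical contribution.** Each theorem below implies the bound in the theorem of LHSL with the same number.

| Theorem | LHSL | This work |
|---|---|---|
| 3.1, LocS construction | $O\big(k^3\log^2 n\,(\log_k n+(\log\log n/\log k)^2)\big)$ | $O(k^3\log n)$ |
| 3.2, LocS lower bound | $\Omega(\min\{k^3\log_k n,\,kn\})$ | $\Omega(\min\{k^3\log_k n,\,n^2\})$ |
| 4.1, LocAS construction | $O((k+\ell)k^2\ell\cdot\Lambda)$ | $O((k+\ell)k^2\ell\log n)$ |
| 4.2, LocAS lower bound | $\Omega(\ell\min\{k^3\log_k n,\,kn\})$ | $\Omega(\ell\min\{k^3\log_k n,\,n^2\})$ |

The implications hold, wherever the formulas of LHSL are defined, because $k\le n$, $\log_k n\ge1$, and
$$\Lambda:=\frac{\log^4 n\,(\log k+\log\log n)^2(\log\ell+\log\log n)}{\log^2k\,\log\ell\,\log(k\ell)}\ \ge\ \frac{\log^4 n}{\log(k\ell)}\ \ge\ \frac{\log^3 n}{2}.$$

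The sharper bounds in the first two rows are already known in the language of cover-free families, by Bshouty (2015) and Michel & Scott (2024), respectively. What we contribute to them is the simpler proofs.

**Preliminaries and notation.** Logarithms without a subscript are binary. As in LHSL, a polynomial-time construction is a deterministic algorithm that lists all queries in time polynomial in $n$.

## 3 LOCAL SELECTORS

The following algorithm, $\mathrm{Table}(q,t)$, fills a table with $t$ rows and $q$ initially empty *boxes* in each row. The elements $x=0,1,\ldots,n-1$ are inserted in turn, each in two steps.

1. Reset the weight of every earlier element $z<x$ to $1$. The weight of a box is the total weight of the earlier elements in it.

2. Go through the rows in order. In each row, put $x$ into a currently lightest box (the first one, in case of a tie), and double the weight of every earlier element in that box.

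At the end, each row partitions $[n]$ into $q$ boxes, some possibly empty. Two elements *meet* in a row if they share a box there.

**Lemma 1.** *If $t\ge q\log n$, then any two distinct elements meet in fewer than $3t/q$ rows.*

*Proof.* Suppose that $z<x$ meet in $a$ rows, and consider the insertion of $x$. In each row, the lightest box holds at most a $1/q$ fraction of the total weight, so the doubling multiplies the total by at most $1+1/q$. The total starts below $n\le2^{t/q}$, and $z$ alone ends with weight $2^a$. Hence
$$2^a\ \le\ n\,(1+1/q)^t\ \le\ (2e)^{t/q}\ <\ 2^{3t/q}. \qquad\square$$

The algorithm makes $nt$ choices. Each costs $O(n+q)$ additions and comparisons of integers not exceeding $n2^t$, so the running time is polynomial in $n,q,t$.

To build the selector, run $\mathrm{Table}(q,t)$ with $q=6k$ and $t=q\lceil\log n\rceil$. **The queries are the sets $A\cup B$, where $A$ and $B$ are boxes of the same row**, with $A=B$ allowed.

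**Theorem 3.1.** *These queries are constructed in polynomial time and form an $(n,k)$-LocS of length at most $tq^2=216\,k^3\lceil\log n\rceil$.*

*Proof.* The length and the running time are immediate. Given $K$, $x\in K$ and $y\notin K$, put $Z=K\setminus\{x\}$. Then $|Z|\le k$ and $x,y\notin Z$. By Lemma 1, there are fewer than $2k\cdot3t/q=t$ rows in which $x$ or $y$ meets an element of $Z$. Take any other row, and let $A$ and $B$ be its boxes containing $x$ and $y$. The query $A\cup B$ contains $x$ and $y$ and misses $Z$. $\square$

This completes the proof of the main theorem. For the lower bound, we show that at least half of all pairs of elements can each be written as an intersection of a few queries.

**Theorem 3.2.** *For $2\le k<n$, the length $m$ of any $(n,k)$-LocS satisfies*
$$m\ \ge\ \min\Big\{\frac{k^3\log_k n}{288},\ \frac12\binom n2\Big\}.$$

*Proof.* For any pair $P=\{x,y\}$ and any set $Z$ of at most $k-1$ other elements, some query contains $P$ and misses $Z$. To see this, extend $Z\cup\{x\}$ to a $k$-set $K$ with $y\notin K$. In particular, $m\ge1$. Put
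$$g=\lfloor k/2\rfloor,\qquad h=k-g+1,\qquad s=\lceil 48m/k^3\rceil .$$
Since $g\ge k/3$ and $\binom h2\ge k^2/8$, we have $gs\binom h2\ge2m$. Call a pair *pinned* if it equals the intersection of at least one and at most $s$ queries.

Fix $H\subseteq[n]$ of size $h$. Say that a pair $P\subseteq H$ *owns* the queries $Q$ with $Q\cap H=P$. A query has at most one owner, so at most $m/(gs)\le\frac12\binom h2$ pairs own more than $gs$ queries.

Every other pair $P\subseteq H$ is pinned. Suppose not, and split its queries into at most $g$ nonempty groups of size at most $s$. The queries of each group have a common element outside $P$. Let $Z$ consist of one such element per group, together with $H\setminus P$. Then $Z$ is disjoint from $P$ and $|Z|\le g+h-2=k-1$. Yet $Z$ intersects every query containing $P$, since such a query is either owned by $P$ or intersects $H\setminus P$. This is a contradiction.

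Thus at least half of the pairs in every $h$-set are pinned. Averaging over $H$ gives the same for the pairs in $[n]$. A set of queries pins at most one pair, so
$$\frac12\binom n2\ \le\ \sum_{i=1}^{s}\binom mi .$$

For $s=1$ this is the claimed bound. For $s\ge2$, the binomial theorem and $m/k^3\le s/48$ give
$$\frac{n^2}{8}\ \le\ \sum_{i=1}^{s}\binom mi\ \le\ k^{3s}(1+k^{-3})^m\ \le\ k^{3s}e^{s/48}\ \le\ k^{4s}.$$
As $8\le k^{2s}$, it follows that $n^2\le k^{6s}$, that is, $s\ge\frac13\log_k n$. Finally, $48m/k^3>s-1\ge s/2\ge\frac16\log_k n$. $\square$

## 4 LOCAL AVOIDING SELECTORS

Lemma 1 holds for every $t\ge q\log n$. We can therefore build two tables of different widths and equal height, and read them side by side.

1. Let $q=12k$, $r=6\ell$ and $t=(q+r)\lceil\log n\rceil$.

2. Run $\mathrm{Table}(q,t)$ for the elements and $\mathrm{Table}(r,t)$ for the cluster numbers.

3. For each $j=1,\ldots,t$, output all sets $(A\cup B)\times C$, where $A,B$ are boxes in row $j$ of the first table (possibly equal) and $C$ is a box in row $j$ of the second.

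**Theorem 4.1.** *These queries are constructed in polynomial time and form an $(n,k,\ell)$-LocAS of length at most $tq^2r=O((k+\ell)k^2\ell\log n)$.*

*Proof.* The length and the running time are again immediate. Fix $K,x,y,\phi,L$ as in the definition, and apply Lemma 1 to both tables. In the first, $x$ or $y$ meets an element of $K\setminus\{x\}$ in fewer than $2k\cdot3t/q=t/2$ rows. In the second, $\phi$ meets an element of $L$ in fewer than $\ell\cdot3t/r=t/2$ rows.

So there is a row number for which neither happens. Take the boxes $A\ni x$, $B\ni y$ and $C\ni\phi$ with this row number. Then $A\cup B$ misses $K\setminus\{x\}$ and $C$ misses $L$, so $(A\cup B)\times C$ is the required query. $\square$

The lower bound passes to clusters by the disjointness argument of LHSL, which we include for completeness.

**Theorem 4.2.** *For $2\le k<n$ and $1\le\ell<n$, the length of any $(n,k,\ell)$-LocAS is $\Omega(\ell\cdot\min\{k^3\log_k n,\,n^2\})$.*

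*Proof.* Fix a set $G$ of $\ell+1$ cluster numbers. For $\phi\in G$, let $\mathcal Q_\phi$ consist of the queries that intersect cluster $\phi$ and no other cluster numbered in $G$. These $\ell+1$ subsequences are disjoint. The definition with $L=G\setminus\{\phi\}$ shows that $\mathcal Q_\phi$, restricted to cluster $\phi$, is an $(n,k)$-LocS. Apply Theorem 3.2 to each of them and add the bounds. $\square$

## 5 EXTENSIONS

LHSL also discusses faults and one-bit feedback. Both can be handled with the same table.

### 5.1 FAULT-TOLERANCE

Suppose that an adversary may erase $\alpha$ answers. In the construction of Section 3, take $q=12k$ and $t=\max\{q\lceil\log n\rceil,2\alpha\}$. The proof of Theorem 3.1 now discards fewer than $t/2$ rows. More than $\alpha$ rows therefore supply a query in which $y$ learns $x$, and one of these answers survives. The length is $O(k^3\log n+\alpha k^2)$.

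### 5.2 BEEPING FEEDBACK

Suppose that a query reports only whether it intersects $K$. The sequence of Theorem 3.1 works unchanged. An element $y\notin K$ declares $x\ne y$ hidden exactly when all queries containing both $x$ and $y$ are positive. Every $x\in K$ passes this test. For $x\notin K$, the proof of Theorem 3.1 applies with $Z=K$ and gives a negative query containing $x$ and $y$.

## 6 RELATED WORK

*Selectors and cover-free families.* Jurdzinski et al. (2018) proved the existential bounds $O(k^3\log n)$ and $O((k+\ell)k^2\ell\log n)$, which Theorems 3.1 and 4.1 attain constructively. For $k<n$, an $(n,k)$-LocS is the dual of a $(2,k-1)$-cover-free family.

*Constructions.* Forming queries from pairs of symbols in one coordinate of a code is a known extension of Kautz & Singleton (1964). See Stinson, van Trung & Wei (2000), D'yachkov et al. (2002), and the account in Cheraghchi (2011, Section 4.3.2). With Reed–Solomon codes it gives length $O(k^3\log_k^3n)$. This already implies the main bound of LHSL; it is larger than ours for small $k$ and smaller for large $k$.

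The closest result is Bshouty (2015, Theorem 4), which obtains $O(k^3\log n)$ by the same pairing step from the Porat–Rothschild construction of linear codes meeting the Gilbert–Varshamov bound. We keep the pairing step and replace that construction, together with its finite fields and entropy estimates, by Lemma 1. The price is speed: Bshouty's algorithm is linear in the output size, while ours is only polynomial.

*The greedy rule.* The potential behind Lemma 1, a sum of terms $2^{\text{intersection size}}$ over earlier sets, comes from the weak designs of Raz, Reingold & Vadhan (2002). They choose one point from each block and derandomize by conditional expectations. For this potential, that method amounts to choosing the lightest box, and we analyze the rule directly in the manner of multiplicative weights (see Arora et al. (2012)).

*Lower bounds.* LHSL derives its lower bound recursively from the bound of Clementi et al. (2001) for ordinary selectors. Related bounds for cover-free families appear in Stinson, Wei & Zhu (2000) and Abdi & Bshouty (2016). The order of magnitude in Theorem 3.2 is due to Michel & Scott (2024). They reduce the range $k=O(\sqrt n)$ to an earlier bound and treat larger $k$ by a separate estimate, which corresponds to our case $s=1$. Splitting queries into small groups is the own-subset idea of Erdős et al. (1985) and Füredi (1996). Applied to the pairs inside $H$, it covers both ranges at once, with no recursion and no appeal to the bound for ordinary selectors.

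## REFERENCES

A. Z. Abdi and N. H. Bshouty. Lower bounds for cover-free families. *Electron. J. Combin.*, 23(2):P2.45, 2016.

S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

N. H. Bshouty. Linear time constructions of some $d$-restriction problems. In *CIAC*, pp. 74–88, 2015. Theorem numbering as in arXiv:1406.2108.

M. Cheraghchi. *Applications of Derandomization Theory in Coding*. arXiv:1107.4709, 2011.

A. E. F. Clementi, A. Monti, and R. Silvestri. Selective families, superimposed codes, and broadcasting on unknown radio networks. In *SODA*, 2001.

R. Dorfman. The detection of defective members of large populations. *Ann. Math. Statist.*, 14:436–440, 1943.

A. D'yachkov, P. Vilenkin, A. Macula, and D. Torney. Families of finite sets in which no intersection of $\ell$ sets is covered by the union of $s$ others. *J. Combin. Theory Ser. A*, 99:195–218, 2002.

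P. Erdős, P. Frankl, and Z. Füredi. Families of finite sets in which no set is covered by the union of $r$ others. *Israel J. Math.*, 51:79–89, 1985.

Z. Füredi. On $r$-cover-free families. *J. Combin. Theory Ser. A*, 73:172–173, 1996.

T. Jurdzinski, D. R. Kowalski, M. Rozanski, and G. Stachowiak. Deterministic digital clustering of wireless ad hoc networks. In *PODC*, 2018.

W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inform. Theory*, 10:363–377, 1964.

[LHSL] *Learning the Hidden Set Locally*. Manuscript.

L. Michel and A. Scott. Lower bounds for graph reconstruction with maximal independent set queries. arXiv:2404.03472, 2024.

E. Porat and A. Rothschild. Explicit nonadaptive combinatorial group testing schemes. *IEEE Trans. Inform. Theory*, 57:7982–7989, 2011.

R. Raz, O. Reingold, and S. Vadhan. Extracting all the randomness and reducing the error in Trevisan's extractors. *J. Comput. System Sci.*, 65:97–128, 2002.

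D. R. Stinson, T. van Trung, and R. Wei. Secure frameproof codes, key distribution patterns, group testing algorithms and related structures. *J. Statist. Plann. Inference*, 86:595–617, 2000.

D. R. Stinson, R. Wei, and L. Zhu. Some new bounds for cover-free families. *J. Combin. Theory Ser. A*, 90:224–234, 2000.
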